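\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\newcommand*{\DBern}{D^{\mathrm{Bernoul}}}
\newcommand*{\Dbin}{D^{\mathrm{binom}}_{n}}
\newcommand*{\bin}{\mathrm{bin}}
\newcommand*{\KP}{\mathit{KP}}
\newcommand*{\AAA}{\mathfrak{A}}

\title{On the decomposition of Bernoulliness deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  By a theorem of Vovk, the Bernoulliness deficiency of a finite binary sequence is,
  up to an additive constant, the binomiality deficiency $d$ of its number of 1s
  plus its exchangeability deficiency given $d$.
  This note derives the theorem directly from the definitions.
  One application of K\"onig's lemma replaces the parameter estimator
  and all the likelihood estimates of the published proof.
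  We also give a short proof of Vovk's companion formula for $d$,
  with a misprint corrected.
\end{abstract}

This note gives a simpler proof of the main result of \cite{Vovk:2016},
Theorem~\ref{thm:1} below,
which relates two infima over the Bernoulli parameter $p$.
The proof in \cite{Vovk:2016} quotes an addition formula for each fixed $p$
and then constructs a value of $p$ at which both infima are nearly attained.
We take the infima first
and apply the Levin--G\'acs argument \cite{Gacs:1974} to them directly,
so that no such value has to be found.

\paragraph{1.}
Integers, binary strings, and finite tuples and sets of these are called \emph{objects}.
Logarithms are binary.
We write $f\lesssim g$ if $f\le Cg$ for a constant $C$
independent of all variables (including the length $n$),
and $f\asymp g$ if $f\lesssim g\lesssim f$.

A \emph{prefix description method} is a partial computable function $M(w,y)$
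of a binary string $w$ and an object $y$
whose value, once defined, is unchanged when $w$ is extended.
Fix one that is optimal to within an additive constant.
The \emph{prefix complexity} $\KP(z\mid y)$ is the least length of a $w$ with $M(w,y)=z$.
Put
\[
  m(z\mid y)=2^{-\KP(z\mid y)}.
\]
This function is positive and \emph{lower semicomputable}:
given its arguments, we can enumerate the rationals below its value.
No description of one object extends a description of another,
so $\sum_z m(z\mid y)\le1$.
We need the following form of the coding theorem.

\begin{lemma}\label{lem:coding}
  If $g(z,y)\ge0$ is lower semicomputable,
  then $g(z,y)\lesssim m(z\mid y)$ for all $z$
  and all those $y$ that satisfy $\sum_z g(z,y)\le1$.
\end{lemma}

\paragraph{2.}
Let $n\ge1$ and $p\in[0,1]$,
and let $S_{n,k}$ be the set of binary strings of length $n$ with $k$ 1s.
The Bernoulli and binomial measures are
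\[
  B_{n,p}(x)=p^k(1-p)^{n-k}\quad(x\in S_{n,k}),
  \qquad
  \bin_{n,p}(k)=\binom nk p^k(1-p)^{n-k}.
\]
For either family, a \emph{test} is a function $T(z\mid P)$
with values in $\mathbb{Z}\cup\{+\infty\}$
that satisfies $\sum_z P(z)2^{T(z\mid P)}\le1$ for each $P$ in the family
(with $0\cdot\infty=0$)
and is lower semicomputable in $(z,n,p)$.
The algorithm receives $p$ through an oracle
supplying rationals $a_i$ with $|a_i-p|\le2^{-i}$,
and must be correct for every such oracle.
The \emph{randomness deficiency} $D(z\mid P)$ is, by definition,
a fixed test that is largest to within an additive constant.

We use this definition in the following form.
If $f(z\mid P)\in(0,\infty]$ is lower semicomputable, then
\begin{equation}\label{eq:max}
  \sum_z P(z)f(z\mid P)\lesssim1
  \quad\Longrightarrow\quad
  f(z\mid P)\lesssim2^{D(z\mid P)},
\end{equation}
because $\lceil\log f\rceil-c$ is a test for a large enough integer $c$.

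The \emph{Bernoulliness} and \emph{binomiality deficiencies} are
\[
  \DBern(x)=\inf_{p}D(x\mid B_{n,p}),
  \qquad
  \Dbin(k)=\inf_{p}D(k\mid\bin_{n,p}).
\]
Both are bounded below, since $0$ is a test,
and finite, since $p=k/n$ gives the outcome positive probability.
Their values are therefore integers.

\begin{lemma}\label{lem:inf}
  The functions $x\mapsto\DBern(x)$ and $(n,k)\mapsto\Dbin(k)$
  are lower semicomputable.
\end{lemma}

\paragraph{3.}
The three statements of this section are Vovk's \cite{Vovk:2016}.
They and the two lemmas above are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:1}
  Uniformly in $n\ge1$, $k\in\{0,\ldots,n\}$, and $x\in S_{n,k}$,
  \[
    \DBern(x)
    =
    \Dbin(k)
    +
    \left[\log\binom nk-\KP\bigl(x\mid n,k,\Dbin(k)\bigr)\right]
    +O(1).
  \]
\end{theorem}

The bracket is the exchangeability deficiency of $x$ given $\Dbin(k)$.
Removing $\Dbin(k)$ from the condition turns the equality into two inequalities.

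\begin{corollary}
  For every $\epsilon>0$, with the last $O(1)$ depending on $\epsilon$,
  \begin{multline*}
    \Dbin(k)-O(1)
    \le
    \DBern(x)-\left[\log\binom nk-\KP(x\mid n,k)\right]\\
    \le
    (1+\epsilon)\Dbin(k)+O(1).
  \end{multline*}
\end{corollary}

The companion result identifies $\Dbin(k)$
with the deficiency of $k$ in an interval around it.
Put $k_s=\frac n2\bigl(1-\cos(s/\sqrt n)\bigr)$
for $s=0,\ldots,\lfloor\pi\sqrt n\rfloor$,
and $k_s=+\infty$ for $s=\lfloor\pi\sqrt n\rfloor+1$.
The nonempty sets $\{0,\ldots,n\}\cap[k_s,k_{s+1})$ will be called \emph{cells}.
They form a partition $\AAA$, and $\AAA(k)$ is the cell of $k$.

\begin{theorem}\label{thm:2}
  Uniformly in $n\ge1$ and $k\in\{0,\ldots,n\}$,
  \[
    \Dbin(k)=\log|\AAA(k)|-\KP\bigl(k\mid n,\AAA(k)\bigr)+O(1).
  \]
\end{theorem}

The 2016 text of \cite{Vovk:2016} has $|\AAA|$ in place of $|\AAA(k)|$.
This is a misprint:
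at $k=0$ it would make the right-hand side unbounded, whereas $\Dbin(0)\le0$.

\appendix
\section{Historical background}

Kolmogorov \cite{Kolmogorov:1968} and Martin-L\"of \cite{Martin-Lof:1966}
called a string Bernoulli if it is a typical element of its set $S_{n,k}$.
Theorems~\ref{thm:1} and~\ref{thm:2} measure the gap between this notion
and randomness with respect to some Bernoulli measure.
Vovk announced them in 1986 and supplied proofs in 2016.

His proof of Theorem~\ref{thm:1} has two parts.
The first is the addition theorem of Vovk and V'yugin
\cite[Theorem~1]{Vovk/Vyugin:1993},
which gives the analogue of Theorem~\ref{thm:1} for each fixed $p$.
The second shows that a computable estimator,
obtained by rounding $k/n$ to a sine-squared net,
attains both infima to within a constant.
That part rests on the likelihood estimates in Lemmas~1--3 of \cite{Vovk:1997}.
Potapov and Kalnishkan \cite[Theorems~3 and~5]{Potapov/Kalnishkan:2026}
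recently obtained such estimators by another method, for several families.
They too work with a net and bounds on likelihood ratios.

When computability is dropped, the decomposition is easy:
Vovk \cite[Theorem~14 and Corollary~16]{Vovk:2020} factors a function of mean at most $1$
into its average over $S_{n,k}$ and the remaining quotient.
This does not by itself give Theorem~\ref{thm:1},
since a quotient of lower semicomputable functions need not be lower semicomputable.
Theorem~18 of the same paper is a computability-free form of Theorem~\ref{thm:2},
with the details of the proof omitted.
(That paper also mentions an account of the 1986 results
in a survey by V'yugin, which I have not seen.)

\section{This note}

The proof of Theorem~\ref{thm:1} below eliminates the second part of Vovk's proof
and does not quote the first.
The only probabilistic fact it uses is that $B_{n,p}$
spreads the mass $\bin_{n,p}(k)$ uniformly over $S_{n,k}$.

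The tools are known; what is contributed here is the order in which they are used.
Lemma~\ref{lem:coding} is Levin's coding theorem, with its usual proof
(see \cite[Chapter~4]{Shen/etal:2017}).
The compactness argument in Lemma~\ref{lem:inf} goes back to Levin \cite{Levin:1973};
see \cite[Section~4.2]{Gacs:2021} and \cite[Proposition~2.7]{Bienvenu/etal:2011}.
Summing a geometric series over the possible values of a condition,
and normalizing by that condition,
are the devices behind the Levin--G\'acs formula for the complexity of a pair \cite{Gacs:1974}
and its versions for randomness deficiency,
\cite{Vovk/Vyugin:1993} and \cite[Theorem~6]{Bauwens/etal:2016}.
The average over $S_{n,k}$ is the one in \cite{Vovk:2020}.

Theorem~\ref{thm:2} concerns a particular partition,
and its proof does need estimates of binomial probabilities.
Ours play the role of those in \cite{Vovk:1997}
and are summed cell by cell, as in \cite{Potapov/Kalnishkan:2026}.
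They come from Stirling's formula
and the classical Hellinger and $\chi^2$ bounds on relative entropy,
both derived below from the inequality of arithmetic and geometric means.

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:1}}

Write $d=\Dbin(k)$. We must show that, for $x\in S_{n,k}$,
\begin{equation}\label{eq:goal}
  2^{\DBern(x)}\asymp\binom nk\,2^d\,m(x\mid n,k,d).
\end{equation}

For the lower bound, consider the lower semicomputable function
\[
  f(x\mid B_{n,p})
  =
  \binom nk
  \sum_{j\in\mathbb{Z}:\;j\le D(k\mid\bin_{n,p})}
  2^j\,m(x\mid n,k,j).
\]
Since $\sum_x m(x\mid n,k,j)\le1$,
its average over $S_{n,k}$ is at most $2\cdot2^{D(k\mid\bin_{n,p})}$,
and so its mean under $B_{n,p}$ is at most $2$.
The term $j=d$ is present for every $p$.
Hence, by \eqref{eq:max},
\[
  \binom nk\,2^d\,m(x\mid n,k,d)
  \le f(x\mid B_{n,p})
  \lesssim 2^{D(x\mid B_{n,p})}.
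\]
Taking the infimum over $p$ gives the lower bound in \eqref{eq:goal}.

For the upper bound, consider the average
\[
  h(n,k)=\binom nk^{-1}\sum_{x\in S_{n,k}}2^{\DBern(x)}.
\]
It is lower semicomputable by Lemma~\ref{lem:inf}, and for every $p$
\[
  \sum_k\bin_{n,p}(k)\,h(n,k)
  =\sum_x B_{n,p}(x)\,2^{\DBern(x)}
  \le\sum_x B_{n,p}(x)\,2^{D(x\mid B_{n,p})}
  \le1.
\]
Applying \eqref{eq:max} and taking the infimum over $p$,
we get $h(n,k)\le C2^d$ for an integer constant $C$.
For $j\in\mathbb{Z}$ put
\[
  g\bigl(x,(n,k,j)\bigr)=\frac{2^{\DBern(x)}}{C\,2^j\binom nk}
  \quad\text{if }x\in S_{n,k},
\]
and put $g=0$ elsewhere.
This function is lower semicomputable,
and its sum over $x$ is at most $1$ when $j=d$.
Lemma~\ref{lem:coding} gives $g(x,(n,k,d))\lesssim m(x\mid n,k,d)$,
which is the upper bound in \eqref{eq:goal}.
\qed

\begin{proof}[Proof of Lemma~\ref{lem:coding}]
  Given $y$, enumerate without repetition the pairs $(z,i)$
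  with $i\ge1$ and $2^{-i}<g(z,y)/2$.
  For each pair lay down a half-open interval of length $2^{-i}$ labelled $z$,
  placing the intervals end to end from $0$.
  Let $w$ describe $z$ given $y$
  if the dyadic interval $[0.w,\,0.w+2^{-|w|})$ lies inside an interval labelled $z$.
  This is a prefix description method.

  Suppose $\sum_z g(z,y)\le1$.
  The intervals labelled $z$ have total length at most $g(z,y)$,
  so all intervals lie in $[0,1)$.
  If $g(z,y)>0$, the longest one labelled $z$ has length at least $g(z,y)/4$,
  and so contains a dyadic interval of length at least $g(z,y)/8$.
  By optimality, $\KP(z\mid y)\le-\log g(z,y)+O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inf}]
  Each infinite binary sequence $\omega$ provides an oracle
  $a_i=0.\omega_1\ldots\omega_i$ for $p=0.\omega$,
  and every $p\in[0,1]$ arises in this way.
  So, for an integer $j$, we have $\DBern(x)\ge j$ if and only if,
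  for every $\omega$, the algorithm for $D$ eventually confirms $D(x\mid B_{n,p})>j-1$.
  By K\"onig's lemma, this happens if and only if there is an $s$
  such that, for all $2^s$ choices of $\omega_1\ldots\omega_s$,
  the confirmation comes within $s$ steps and uses no $a_i$ with $i>s$.
  For a given $s$ this is decidable, and we search through all $s$.
  The same argument applies to $\Dbin(k)$.
\end{proof}

\begin{proof}[Proof of the corollary]
  A description method can ignore $d$,
  or read it from a self-delimiting code at the start of the description.
  Hence
  \[
    -O(1)\le\KP(x\mid n,k)-\KP(x\mid n,k,d)\le2\log(|d|+1)+O(1).
  \]
  As $d$ is bounded below, the right-hand side is at most $\epsilon d+O(1)$.
  Now apply Theorem~\ref{thm:1}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:2}}

Abbreviate $\bin_{n,p}$ to $b_p$.
We use the following comparison of the binomial measures
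with the uniform measures on cells.

\begin{lemma}\label{lem:cells}
  Uniformly in $n\ge1$ and $p\in[0,1]$,
  \begin{gather}
    \sum_{A\in\AAA}|A|\max_{k\in A}b_p(k)\lesssim1,
    \label{eq:above}\\
    1/|A|\lesssim b_{l/n}(k)
    \quad\text{for all $A\in\AAA$ and $k,l\in A$}.
    \label{eq:below}
  \end{gather}
\end{lemma}

The partition is computable from $n$:
$k_0=0$, and the other finite $k_s$ are transcendental by Lindemann's theorem,
so they can be effectively compared with integers.
Thus $|\AAA(k)|\,m(k\mid n,\AAA(k))$ is lower semicomputable.
Its mean under $b_p$ is at most the sum in \eqref{eq:above}.
Applying \eqref{eq:max} and taking the infimum over $p$, we obtain
\[
  |\AAA(k)|\,m(k\mid n,\AAA(k))\lesssim2^{\Dbin(k)}.
\]
Conversely, by \eqref{eq:below} there is an integer constant $C$
such that, for every cell $A$ and any $l\in A$,
\[
  \sum_{k\in A}\frac{2^{\Dbin(k)}}{C|A|}
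  \le\sum_{k\in A}b_{l/n}(k)\,2^{D(k\mid b_{l/n})}
  \le1.
\]
Let $g(k,(n,A))$ be the summand on the left when $k\in A\in\AAA$, and $0$ otherwise.
It is lower semicomputable by Lemma~\ref{lem:inf},
and Lemma~\ref{lem:coding} gives
$2^{\Dbin(k)}\lesssim|\AAA(k)|\,m(k\mid n,\AAA(k))$.
\qed

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
  The function
  \[
    \kappa(u)=\frac n2\left(1-\cos\frac u{\sqrt n}\right)=n\sin^2\frac u{2\sqrt n}
  \]
  increases from $0$ to $n$ on $[0,\pi\sqrt n]$.
  Put $u_k=\kappa^{-1}(k)$;
  the cells are the level sets of $k\mapsto\lfloor u_k\rfloor$.
  We have
  \[
    \kappa'(u_k)=\sigma_k:=\sqrt{k(n-k)/n},
    \qquad
    |\kappa''|\le1/2,
  \]
  so $\sigma_k$ varies by at most $1/2$ within a cell.
  Now $\sigma_0=\sigma_n=0$, while $\sigma_k\ge1/\sqrt2$ for $0<k<n$;
  also $u_n-u_0>1$.
  Therefore $\{0\}$ and $\{n\}$ are cells.
  For $0<k<n$, the cell $\AAA(k)$ consists of the integers
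  in an interval $[\kappa(s),\kappa(s+1))$,
  whose length is within $1/2$ of $\sigma_k$ by the mean value theorem.
  So $|\AAA(k)|$ is within $3/2$ of $\sigma_k$.
  Both numbers exceed $1/2$, whence
  \begin{equation}\label{eq:size}
    \sigma_k/4\le|\AAA(k)|\le4\sigma_k
    \qquad(0<k<n).
  \end{equation}

  Stirling's formula, $i!\asymp\sqrt i\,(i/e)^i$ for $i\ge1$,
  gives $b_{k/n}(k)\asymp1/\sigma_k$ for $0<k<n$.
  For $k\in\{0,n\}$ we have $b_{k/n}(k)=1$.
  Thus, for all $k$ and $p$,
  \begin{equation}\label{eq:R}
    |\AAA(k)|\,b_p(k)\asymp R:=\frac{b_p(k)}{b_q(k)},
    \qquad\text{where }q=k/n.
  \end{equation}
  For $p,q\in(0,1)$ and real $\lambda$,
  the weighted inequality of arithmetic and geometric means gives
  \begin{equation}\label{eq:means}
    R^{\lambda/n}
    \le
    q\left(\frac pq\right)^{\lambda}
    +(1-q)\left(\frac{1-p}{1-q}\right)^{\lambda}.
  \end{equation}

  First take $\lambda=1/2$, and put $v=\kappa^{-1}(np)$. Then
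  \[
    R^{1/(2n)}\le\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\frac{u_k-v}{2\sqrt n}.
  \]
  This also holds for $p\in\{0,1\}$, by continuity,
  and for $q\in\{0,1\}$, where it is an equality.
  Since $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$,
  we get $R\le e^{-(u_k-v)^2/4}$.
  Distinct cells have their $u_k$ in distinct intervals $[s,s+1)$.
  By \eqref{eq:R}, the sum in \eqref{eq:above} is therefore
  $\lesssim1+2\sum_{i\ge0}e^{-i^2/4}<\infty$.

  Inequality \eqref{eq:below} is trivial for the cells $\{0\}$ and $\{n\}$.
  For any other cell take $\lambda=-1$ and $p=l/n$ in \eqref{eq:means}.
  As $|k-l|\le4\sigma_l$ by \eqref{eq:size},
  \[
    R^{-1/n}
    \le\frac{q^2}{p}+\frac{(1-q)^2}{1-p}
    =1+\frac{(k-l)^2}{n\sigma_l^2}
    \le1+\frac{16}n.
  \]
  So $R\ge e^{-16}$, and \eqref{eq:below} follows from \eqref{eq:R}.
\end{proof}

\renewcommand\refname{Additional references}
\end{document}
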